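\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\fopt}{\mathsf{fopt}}
\newcommand{\alg}{\mathsf{alg}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\case}[1]{\smallskip\noindent{\tt [#1].}}

\title{Budget-Feasible Mechanisms with Little or No Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an additive buyer, Gravin, Jin, Lu and Zhang gave budget-feasible mechanisms
with approximation ratio $2$, using a continuous random variable, and $3$, using no
randomness. We strengthen both results. First, for every $k$, a fixed lottery over
$k$ deterministic truthful mechanisms achieves ratio $2+1/k$ against the fractional
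optimum. This takes polynomial time and holds also under a matroid constraint. No
lottery over $k$ such mechanisms beats $2+1/(k+1)$ against this benchmark, so the
number of mechanisms needed for any given ratio is determined to within one. Second,
against the integral optimum we give a deterministic truthful mechanism with ratio
$2.93$ for all XOS valuations, including normalized submodular valuations that need
not be monotone. This second mechanism is not claimed to run in polynomial time.
\end{abstract}

\section{Introduction}

A buyer with a fixed budget faces $n$ agents, each of whom sells one item at a
privately known cost. The buyer would like to obtain a valuable set of items, and
must pay enough that no agent gains by misreporting. In the budget-feasible model of
Singer~\cite{S10}, the budget bounds these payments, while the benchmark $\opt$ is
the best set whose \emph{costs} fit in the budget.

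For additive valuations, the main theorem of Gravin, Jin, Lu and Zhang~\cite{GJLZ}
is a universally truthful $2$-approximation. It holds even against the fractional
knapsack optimum $\fopt$. They also give a deterministic $3$-approximation, and show
that $3$ is optimal against $\fopt$. Against $\opt$, they leave the best
deterministic ratio open in the interval $[1+\sqrt2,\,3]$.

The constant $2$ cannot be lowered for universally truthful
mechanisms~\cite{CGL11}. What can be improved is its use of randomness. The mechanism
of~\cite{GJLZ} draws a price from a continuous distribution that depends on the
instance. We ask how much randomness is needed to approach $2$, and how well one can
do with none.

\head{Our Results.}
Call a mechanism \emph{$k$-point} if it is a lottery over at most $k$ deterministic
mechanisms, each of them truthful, individually rational and budget-feasible.
\begin{itemize}
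\item For every $k\ge1$ there is a polynomial-time $k$-point mechanism with ratio
$2+1/k$ against $\fopt$, for additive values under any matroid constraint
(Theorem~\ref{thm:rand}). Its probabilities do not depend on the instance. The cases
$k=1$ and $k=\infty$ contain the two guarantees of~\cite{GJLZ}. One biased coin gives
$5/2$. Three mechanisms give $7/3<1+\sqrt2$, which is better than any deterministic
mechanism can do even against $\opt$.

\item No $k$-point mechanism has ratio below $2+1/(k+1)$ against $\fopt$, even for
three items of equal value and no constraint (Theorem~\ref{thm:lower}). Hence the
least $k$ that allows ratio $2+\varepsilon$ against $\fopt$ is
$\lceil1/\varepsilon\rceil$ or $\lceil1/\varepsilon\rceil-1$, and no finite $k$
allows ratio $2$.

\item There is a deterministic mechanism with ratio $2.93$ against $\opt$ for every
XOS valuation (Theorem~\ref{thm:det}). It goes below the deterministic bound
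of~\cite{GJLZ} on a much larger class of valuations. The mechanism optimizes over all
subsets of items, so this is a statement about what truthfulness permits and not
about efficient computation.
\end{itemize}

\head{Intuition behind the mechanisms.}
Both mechanisms use the pruning stage of~\cite{GJLZ}, which leaves a heaviest item
and a remainder, each affordable on its own. The $k$-point mechanism offers the more
valuable of these two sides a fraction $j/k$ of its full price and gives the rest of
the budget to the other side. Rounding to a grid hurts the lighter side. A little
extra probability on $j=k$ compensates for this through the heavier side.

The deterministic mechanism first selects a set whose value is high after a discount
for its cost, and then buys from that set by descending prices. The obstacle at ratio
$3$ is a set of three equal items, one free and two costing just over half the
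budget. Its total cost barely exceeds the budget, yet a deterministic mechanism may
get only one of the items. We therefore measure costs on a scale that \emph{jumps} at
half the budget. An affordable set pays for the jump at most once, whereas the bad
set pays twice. The same scale determines the descending prices, so the buyer's
losses can be charged to the discount.

\subsection{Related Work}

Singer~\cite{S10} gave the first constant-factor mechanisms for additive and monotone
submodular buyers. For additive buyers, Chen, Gravin and Lu~\cite{CGL11} proved lower
bounds of $1+\sqrt2$ for deterministic mechanisms and $2$ for universally truthful
ones. Our lower bound builds on their use of two items whose costs nearly exhaust the
budget. Anari, Goel and Nikzad~\cite{AGN14} obtained $e/(e-1)$ in large markets.
Leonardi et al.~\cite{LMSZ17} gave a deterministic $4$-approximation under a matroid
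constraint by lowering a uniform price per unit of weight, as our first stage does.

Beyond additive valuations, Bei et al.~\cite{BCGL17} gave a randomized constant
approximation for XOS, and Neogi, Pashkovich and Swamy~\cite{NPS24} improved the
constant to $28$ with polynomially many demand queries. Balkanski et
al.~\cite{BGG22} developed deterministic budget-feasible clock auctions. Han and
Lu~\cite{HL26} recently obtained deterministic ratios $3.796$ for monotone and
$9.765$ for non-monotone submodular valuations. Their mechanisms run in linear time,
so Theorem~\ref{thm:det} improves their ratios but not their running time. We know of
no published deterministic ratio below $3$, even for additive valuations.

Two further ideas are borrowed. Anagnostides et al.~\cite{ABL26} use the
multiplicative potential $v(S)\prod_{i\in S}(1-c_i/B)$ to analyze equilibria of
payment rules. Our selection score is modeled on it, and we do not claim the idea of
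selecting a set by such a score. Our cost scale is, after normalization, a \emph{dual
feasible function} of the kind used in bin packing~\cite{FS01}.

\section{Preliminaries}

We scale the budget to $1$. Item $i$ has a private cost $c_i\ge0$, and the valuation
$v$ is public. Items with $c_i>1$ are removed at the outset, from both the mechanisms
and the benchmarks. If no item remains, nothing is bought. We write $c_i$ also for
the bid of agent $i$, and $x(Q)=\sum_{i\in Q}x_i$ for a vector $x$. The integral
benchmark is $\opt=\max\{v(Q): c(Q)\le1\}$. The value bought by a mechanism, or its
expectation, is denoted $\alg$.

We consider two classes of valuations.
\begin{itemize}
\item \emph{Additive under a matroid constraint.} Items have weights $w_i>0$, and
$v(Q)$ is the largest weight of an independent subset of $Q$. Loops are removed, and
the matroid is given by an independence oracle. The benchmark $\fopt\ge\opt$ is the
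maximum of $\sum_i w_iy_i$ over all $y$ in the convex hull of the independent sets
with $\sum_i c_iy_i\le1$. For the free matroid this is the fractional knapsack
optimum.

\item \emph{XOS.} The valuation $v$ is a maximum of finitely many additive functions,
whose coefficients may have either sign. Thus every set $Q$ has a \emph{clause} $w$
with $w(Q)=v(Q)$ and $w(X)\le v(X)$ for all $X$. We fix one clause for each $Q$ in
advance. Every submodular function with $v(\emptyset)=0$ is XOS in this sense: take
the marginal values in an order that lists $Q$ first.
\end{itemize}

A deterministic mechanism is \emph{truthful} if bidding the true cost is a dominant
strategy. It is \emph{individually rational} if payments are nonnegative and cover
the winners' bids, and \emph{budget-feasible} if the payments total at most $1$. By
Myerson's characterization~\cite{M81}, in a truthful mechanism a winner still wins
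after lowering its bid, and its payment does not change. Conversely, any allocation
rule with this monotonicity becomes truthful and individually rational when each
winner is paid its \emph{threshold}, the supremum of its winning bids, and losers are
paid nothing.

In a $k$-point mechanism the lottery may depend on $v$ but not on the bids. Such a
mechanism is universally truthful, and it respects the budget in every outcome.

\section{Composition of Mechanisms: Pruning on a Cost Scale}

Our mechanisms choose winners and name a price for each of them. The actual payments
are always the thresholds. The following lemma reduces all incentive questions to one
property.

\begin{lemma}[Composability]\label{lem:comp}
Suppose a deterministic rule names a price $p_i\ge c_i$ for each winner, and these
prices total at most $1$. Suppose also that a winner who lowers its bid still wins
and is named the same price. With threshold payments, the rule is truthful,
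individually rational and budget-feasible.
\end{lemma}

\begin{proof}
The rule is monotone. Fix the other bids. Any two winning bids of agent $i$ lead to
the same named price $p_i$, as we see by lowering the larger bid to the smaller.
Hence all its winning bids are at most $p_i$, and so is its threshold.
\end{proof}

Let $v$ be additive under a matroid constraint, possibly the free one. For a nonempty
set $S$ put $t(S)=v(S)-\max_{i\in S}w_i$. A \emph{cost scale} is a strictly
increasing function $\omega$ on $[0,1]$ with $\omega(0)=0$. The \emph{exit level} of
item $i$ is $\ell_i=w_i/\omega(c_i)$, with $\ell_i=\infty$ if $c_i=0$.
Figure~\ref{fig:prune} gives the pruning stage. For $\omega(c)=c$,
$z_0=\max_i w_i$ and the free matroid, it is the procedure of~\cite{GJLZ}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\underline{{\sc Pruning}$(\omega,z_0)$}
\begin{enumerate}[itemsep=1pt]
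\item Set $z\gets z_0$ and $S\gets\{i:\ell_i\ge z_0\}$.
\item While $z<t(S)$: if some $i\in S$ has $\ell_i=z$, discard the one of smallest
index; otherwise increase $z$ until it meets $t(S)$ or an exit level of $S$.
\item Return $(z,S)$.
\end{enumerate}
\end{minipage}}
\caption{The pruning stage.}\label{fig:prune}
\end{figure}

\begin{lemma}[Pruning]\label{lem:prune}
Suppose that after Step~1 the set $S$ is nonempty and $z_0\le v(S)$. Then the output
has $S\ne\emptyset$ and satisfies the following.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $w_i\ge z\,\omega(c_i)$ for $i\in S$, and $w_i\le z\,\omega(c_i)$ for
$i\notin S$.
\item $t(S)\le z\le v(S)$.
\item The output is unchanged if an item of $S$ lowers its bid, or changes it in any
way that keeps its exit level above $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
A singleton has $t(S)=0$, so $S$ is never emptied. The level never exceeds the exit
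level of a remaining item, and it is at least the exit level of every removed item.
This gives~(a).

The first inequality of~(b) is the stopping rule. The second is an invariant. An
increase of $z$ does not pass $t(S)\le v(S)$, and a discard leaves value at least
$t(S)>z$.

For~(c), the item was never discarded in the original run. After the change it
becomes eligible for discarding no earlier than before, or not at all. So the same
items are discarded at the same levels, and the run stops at the same point.
\end{proof}

\section{Deterministic Mechanism}

In this section $v$ is XOS and the cost scale is
\[
\omega(c)=\tfrac32\,c+\tfrac14\cdot\mathbf 1\!\left[c>\tfrac12\right].
\]
Write $\omega(Q)=\sum_{i\in Q}\omega(c_i)$. An affordable set has at most one item of
cost above $1/2$, so
\begin{equation}\label{eq:dff}
c(Q)\le1\quad\Longrightarrow\quad\omega(Q)\le\tfrac74 .
\end{equation}
Prices come from the inverse function $h(x)=\max\{c\in[0,1]:\omega(c)\le x\}$. We use
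three of its properties: $\omega(h(x))\le x$; $h(x)=\min\{2x/3,\,1/2\}$ for $x\le1$;
and $h(x)>1/2$ for $x>1$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\underline{\sc Jump-Mechanism}
\begin{enumerate}[itemsep=1pt]
\item Select the set $Q$ maximizing
$\Phi(Q)=v(Q)\exp\bigl(-\frac{12}{35}\,\omega(Q)\bigr)$. Break ties in favor of
smaller sets, and then lexicographically. Let $w$ be the clause of $Q$. If
$|Q|\le1$, buy $Q$ at price $1$ and stop.
\item Run {\sc Pruning}$(\omega,0)$ on $Q$ with the additive weights $w$, obtaining
$(z,S)$. Set $p_i=h(w_i/z)$ for $i\in S$. Order $S$ by decreasing weight, with ties
broken by index. Let $i^*$ be its first item, $w^*=w_{i^*}$, and $y$ the weight of
its second item ($y=0$ if there is none).
\item If $p_{i^*}>\frac12$ and $y>\frac{11}{12}w^*$, lower $p_{i^*}$ to $\frac12$,
and delete $i^*$ if $c_{i^*}>\frac12$.
\item Go through the remaining items in order. Offer item $i$ the smaller of $p_i$
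and the unspent budget, and buy it at that price if the offer is at least $c_i$.
\end{enumerate}
\end{minipage}}
\caption{The deterministic $2.93$-approximation for XOS valuations.}\label{fig:det}
\end{figure}

The mechanism is given in Figure~\ref{fig:det}. Every $i\in Q$ has $w_i>0$, since
otherwise $Q\setminus\{i\}$ would be a smaller set with at least the same score. When
$|Q|\ge2$, both $t(Q)$ and all exit levels are positive. Hence $z>0$ and Step~2 is
well defined.

The next lemma bounds the weight of $Q$ by the weight bought, an excess $E$, and a
multiple of the scaled cost. It does not require $Q$ to be affordable.

\begin{lemma}\label{lem:cert}
Let $Q\ne\emptyset$, and let $A>0$ be the total weight bought. There are
$E,\zeta\ge0$ with
\begin{equation}\label{eq:cert}
w(Q)\le A+E+\zeta\,\omega(Q)
\end{equation}
and
\begin{equation}\label{eq:poly}
E\le\zeta,\qquad E\le A-\tfrac34\zeta,\qquad E\le\tfrac{23}{12}A-\tfrac74\zeta .
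\end{equation}
\end{lemma}

\begin{proof}
If $|Q|=1$, take $E=\zeta=0$. Otherwise Lemma~\ref{lem:prune} gives $c_i\le p_i$ for
all $i\in S$ after Step~2, and
\[
w(S\setminus\{i^*\})\le z\le w(S).
\]
In particular, each $i\in S\setminus\{i^*\}$ has $p_i=\min\{2w_i/(3z),\,1/2\}$.

\case{Item $i^*$ is deleted in Step 3}
Its price was above $1/2$, so $w^*>z$. The prices of the other items of $S$ total at
most $2/3$, so all of them are bought and $A\ge y>\frac{11}{12}w^*$. Take $E=0$ and
$\zeta=w^*$. Every item that is not bought has $w_i\le\zeta\,\omega(c_i)$. For $i^*$
this holds because $\omega(c_{i^*})>1$, and for pruned items it follows from
Lemma~\ref{lem:prune}(a). This gives~\eqref{eq:cert}. The
inequalities~\eqref{eq:poly} follow from $\zeta<\frac{12}{11}A$ and
$\frac{21}{11}<\frac{23}{12}$.

\medskip
From now on $i^*$ is not deleted, so it is bought at price $p_{i^*}$. Let $J$ be the
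set of items that refuse their offers in Step~4, and let $o_j<c_j$ be the offer to
$j\in J$. Take
\[
\zeta=z,\qquad E=\sum_{j\in J}\bigl(w_j-\tfrac32 z\,o_j\bigr).
\]
Each term is nonnegative because $o_j\le p_j$. Also $E\le w(J)\le z$, which is the
first inequality of~\eqref{eq:poly}. Since $\frac32o_j\le\omega(c_j)$,
Lemma~\ref{lem:prune}(a) gives~\eqref{eq:cert}. If $J=\emptyset$, then $E=0$ and
$A=w(S)\ge z$, and we are done. So assume $J\ne\emptyset$.

Put $\delta=z/4$ if $w^*>z$, and $\delta=0$ otherwise. An item bought at price $p$
has weight at least $\frac32zp$. Moreover $w^*\ge\frac32zp_{i^*}+\delta$. When
$p_{i^*}>1/2$, this follows from $w^*\ge z\,\omega(p_{i^*})$. When $p_{i^*}\le1/2$
and $w^*>z$, the right-hand side is at most $z$. So the total $P$ of the prices of
the items bought satisfies $A\ge\frac32zP+\delta$.

An item $j\in J$ would have accepted $p_j$. It was therefore offered the whole
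unspent budget, which is at least $1-P$. Hence
\begin{equation}\label{eq:offer}
\tfrac32z\,o_j\ \ge\ \tfrac32z+\delta-A\qquad\text{for all } j\in J.
\end{equation}
Finally, if $p_{i^*}\le1/2$, the first two items are both offered their full prices
and bought. In that case every $j\in J$ has $w_j\le y$ and $w_j+y\le z$, so
\begin{equation}\label{eq:half}
w_j\le z/2\qquad\text{and}\qquad w_j\le A/2 .
\end{equation}

\case{When $w^*\le z$}
Here $p_{i^*}\le1/2$. If $|J|=1$, then~\eqref{eq:offer} and~\eqref{eq:half} give
\[
E\le\tfrac12z-(\tfrac32z-A)=A-z.
\]
If $|J|\ge2$, we use $w(J)=w(S)-A\le2z-A$ and apply~\eqref{eq:offer} to two items,
obtaining
\[
E\le2z-A-2(\tfrac32z-A)=A-z.
\]
In both cases $0\le E\le A-z\le\frac74(A-z)$, which implies~\eqref{eq:poly}.

\case{When $w^*>z$ and $J=\{j\}$}
By~\eqref{eq:offer}, $E\le w_j+A-\frac74z$. The second inequality of~\eqref{eq:poly}
follows from $w_j\le z$. The third follows from $w_j\le\frac{11}{12}A$. This last
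bound holds by~\eqref{eq:half} if $p_{i^*}\le1/2$. Otherwise Step~3 did not lower the
price, so $w_j\le y\le\frac{11}{12}w^*\le\frac{11}{12}A$.

\case{When $w^*>z$ and $|J|\ge2$}
By $w(J)\le z$ and~\eqref{eq:offer}, we have $E\le2A-\frac52z$. Averaging this with
$E\le z$ gives $E\le A-\frac34z$. Combining the same two bounds with weights $7/8$
and $1/8$ gives $E\le\frac74A-\frac{33}{16}z\le\frac{23}{12}A-\frac74z$.
\end{proof}

\begin{theorem}\label{thm:det}
For every XOS valuation, {\sc Jump-Mechanism} is deterministic, truthful,
individually rational and budget-feasible, and $\opt\le2.93\cdot\alg$.
\end{theorem}

\begin{proof}
Suppose a winner $i$ lowers its bid. The scores of all sets containing $i$ are
multiplied by a common factor of at least $1$, and the other scores do not change.
Since $\Phi(Q)>0$ and the tie-breaking order is fixed, $Q$ is selected again. By
Lemma~\ref{lem:prune}(c) the pair $(z,S)$ is the same. Item $i$ then accepts the same
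offers as before, so Steps~3 and~4 run identically. The prices named in Step~4 total
at most $1$, and Lemma~\ref{lem:comp} applies.

We turn to the ratio. If $Q=\emptyset$ then $\opt=0$, so assume $Q\ne\emptyset$. Put
$u=\frac47\omega(Q)-1$. By~\eqref{eq:dff}, an optimal set has score at least
$e^{-3/5}\opt$. The score of $Q$ is $w(Q)e^{-3(u+1)/5}$. Therefore
\begin{equation}\label{eq:score}
\opt\le w(Q)\,e^{-3u/5}.
\end{equation}

By Lemma~\ref{lem:cert}, the point $(\zeta/A,\,E/A)$ lies in the polygon with
vertices
\[
(0,0),\qquad(\tfrac47,\tfrac47),\qquad(\tfrac{11}{12},\tfrac5{16}),\qquad
(\tfrac{23}{21},0).
\]
The right-hand side of~\eqref{eq:cert} is linear in $(\zeta,E)$, and its maximum over
the polygon is attained at one of the last three vertices. Substituting
$\omega(Q)=\frac74(u+1)$ yields
\[
\frac{w(Q)}{A}\le\max\Bigl\{\tfrac{18}{7}+u,\ \ \tfrac{35}{12}+\tfrac{77}{48}u,\ \
\tfrac{35}{12}+\tfrac{23}{12}u\Bigr\}.
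\]
For $q,\lambda>0$, the inequality $x\le e^{x-1}$ with $x=\lambda(p+qu)/q$ gives
\[
(p+qu)\,e^{-\lambda u}\le\frac q\lambda\,e^{\lambda p/q-1}.
\]
We apply this with $\lambda=3/5$ to each of the three lines. By~\eqref{eq:score},
\[
\frac{\opt}{A}\le\max\Bigl\{\tfrac53\,e^{19/35},\ \ \tfrac{385}{144}\,e^{1/11},\ \
\tfrac{115}{36}\,e^{-2/23}\Bigr\}<2.93 ,
\]
where we used $e^{19/35}<1.73$, $e^{1/11}<1.0955$ and $e^{-2/23}<0.917$. Since $w$ is
a clause of $v$, we have $\alg\ge A$. This proves the theorem.
\end{proof}

\section{Main Result: Randomized Mechanism with $k$ Outcomes}

Now let $v$ be additive under a matroid constraint. Fix $k\ge1$ and put
$\alpha=2+1/k$. All the randomness is in one number $u\in\{1/k,2/k,\dots,1\}$, drawn
according to
\begin{equation}\label{eq:lottery}
\Pr[u=j/k]=\frac1{2k+1}\quad(1\le j<k),\qquad\Pr[u=1]=\frac{k+2}{2k+1}.
\end{equation}
We also allow $k=\infty$, with $1/k=0$. In that case $u=1$ with probability $1/2$,
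and otherwise $u$ is uniform on $[0,1]$.

We use the symmetric exchange theorem of Brualdi~\cite{Bru69}. It states that if $Z$
and $I$ are bases and $i\in Z\setminus I$, then there is $e\in I\setminus Z$ such
that $Z-i+e$ and $I-e+i$ are both bases. For the free matroid the theorem is not
needed, since then $Z=I=S$ in Figure~\ref{fig:rand}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\underline{\sc Grid-Mechanism}
\begin{enumerate}[itemsep=1pt]
\item Run {\sc Pruning} with $\omega(c)=c$ and $z_0=\max_iw_i$, obtaining $(z,S)$.
The \emph{full price} of $i\in S$ is $x_i=w_i/z$.
\item Use the greedy algorithm, with ties broken by index, to find two bases of $S$:
a basis $Z$ maximizing $x(Z)$, and a basis $I$ maximizing $x(I)-c(I)$. Let $i^*$ be
the first item that the greedy algorithm puts in $Z$.
\item If $i^*\in I$, let $e=i^*$. Otherwise let $e\in I\setminus Z$ be the smallest
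index for which $Z-i^*+e$ and $I-e+i^*$ are bases. Form two \emph{sides}
\[
(Z_1,I_1)=(\{i^*\},\{e\}),\qquad(Z_2,I_2)=(Z-i^*,\,I-e).
\]
\item Call the side $s$ with the larger $x(Z_s)$ \emph{major} (side $1$ in a tie) and
the other side \emph{minor}. Let $a\ge b$ be the two values of $x(Z_s)$. Draw $u$
from~\eqref{eq:lottery}. The major side gets the fraction $f=u$. The minor side gets
$f=\min\{1,(1-ua)/b\}$, or $f=1$ if $b=0$.
\item On each side $s$: if $f=1$, buy $Z_s$ at full prices; if $f<1$, offer $fx_i$ to
each $i\in I_s$ and buy the items that accept.
\end{enumerate}
\end{minipage}}
\caption{The $k$-point mechanism with ratio $2+1/k$.}\label{fig:rand}
\end{figure}

The mechanism is given in Figure~\ref{fig:rand}. We first record the structure left
by its first three steps.

\begin{lemma}\label{lem:sides}
The following hold.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $c_i\le x_i$ for all $i\in S$, and $b\le a\le1\le a+b$.
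\item $x(I_s)\le x(Z_s)$ for $s=1,2$. Choosing $Z_s$ or $I_s$ on each side always
gives two disjoint sets whose union is independent.
\item $\fopt\le z\,\bigl(1+x(I)-c(I)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The heaviest item costs at most $1$, so it survives Step~1 of {\sc Pruning} and
Lemma~\ref{lem:prune} applies. That lemma gives $c_i\le x_i$ on $S$ and
$x(Z_2)\le1\le x(Z)$. Also $x(Z_1)\le1$, because $z\ge z_0$. This proves~(a).

In~(b), the four unions are the bases $Z$, $I$, $Z-i^*+e$ and $I-e+i^*$, and
disjointness follows from the choice of $e$. We have $x_e\le x_{i^*}$ because $i^*$
is heaviest in $S$. We have $x(I_2)\le x(Z_2)$ because $x(I-e+i^*)\le x(Z)$.

For~(c), let $y$ be a feasible fractional solution. Items outside $S$ have
$w_i\le zc_i$, so
\[
\sum_iw_iy_i\ \le\ z+\sum_i(w_i-zc_i)\,y_i\ \le\ z+z\sum_{i\in S}(x_i-c_i)\,y_i .
\]
The vector $y$ is a convex combination of independent sets, and $x_i-c_i\ge0$ on $S$.
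So the last sum is at most $x(I)-c(I)$.
\end{proof}

\begin{theorem}\label{thm:rand}
Let $v$ be additive under a matroid constraint. For every integer $k\ge1$,
{\sc Grid-Mechanism} is a polynomial-time $k$-point mechanism that always buys an
independent set, and
\[
\fopt\le\Bigl(2+\frac1k\Bigr)\,\alg .
\]
For $k=\infty$ it is universally truthful, individually rational and budget-feasible,
with ratio $2$.
\end{theorem}

\begin{proof}
Fix $u$. By Lemma~\ref{lem:sides}(b), the set bought is independent, and its named
prices total at most $ua+(1-ua)=1$. By Lemma~\ref{lem:sides}(a), the full prices
cover the bids.

Suppose a winner $i$ lowers its bid. The pair $(z,S)$ is unchanged by
Lemma~\ref{lem:prune}(c). Hence so are $Z$, $i^*$ and both fractions. If $i$ was
bought as a member of $Z_s$ with $f=1$, it is bought again at its full price.
Otherwise $i\in I$. Lowering its bid improves all bases containing $i$ by the same
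amount, and breaking ties by index amounts to a fixed infinitesimal perturbation of
the weights. So $I$ and $e$ are unchanged, and $i$ receives the same offer.
Lemma~\ref{lem:comp} now applies to each value of $u$.

All steps take polynomial time, and so does computing the thresholds. By
Lemma~\ref{lem:prune}(c), a winner bought with $f=1$ has threshold $x_i$. Any other
winner has as its threshold the smaller of its offer and the bid at which it leaves
$I$. That bid is determined by the best item that can replace it in $I$, if there is
one.

It remains to prove the ratio. We measure value in units of $z$. For a given side and
$\gamma\in[0,1]$, let
\[
\beta(\gamma)=\alpha\cdot\Pr[f\ge\gamma].
\]
We claim that $\beta(\gamma)\ge\theta+1-\gamma$ for all $\gamma\in[0,1]$, where
\begin{equation}\label{eq:theta}
\theta=1+\frac1k\ \ \text{on the major side},\qquad
\theta=\frac{1-(1+1/k)\,a}{b}\ \ \text{on the minor side, if } b>0 .
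\end{equation}

Assume the claim, and put $\gamma_i=c_i/x_i\in[0,1]$. The set $Z_s$ is bought when
$f=1$, and an item $i\in I_s$ accepts an offer when $\gamma_i\le f<1$. So $\alpha$
times the expected value from side $s$ equals
\[
\bigl(x(Z_s)-x(I_s)\bigr)\beta(1)+\sum_{i\in I_s}x_i\,\beta(\gamma_i)
\ \ge\ \theta\,x(Z_s)+x(I_s)-c(I_s),
\]
where the inequality uses the claim and Lemma~\ref{lem:sides}(b). The terms
$\theta\,x(Z_s)$ of the two sides add up to exactly $1$. If $b=0$, the minor side is
empty and $a=1$, so the major term alone is at least $1$. Thus
$\alpha\cdot\alg\ge z\,(1+x(I)-c(I))$, and Lemma~\ref{lem:sides}(c) gives the ratio.
We now prove the claim.

\case{Major side}
At most $k\gamma$ positive integers $j$ satisfy $j/k<\gamma$. All of them are smaller
than $k$, so each has probability $1/(2k+1)=1/(\alpha k)$. Hence
\[
\beta(\gamma)\ge\alpha-\gamma=\theta+1-\gamma .
\]

\case{Minor side}
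Let $\eta=1-b\gamma\ge0$. Then $f\ge\gamma$ exactly when $ua\le\eta$.

If $\eta\ge a$, then $\beta(\gamma)=\alpha\ge2$. This suffices, because
$\theta\le(1-a)/b\le1$ by Lemma~\ref{lem:sides}(a).

If $\eta<a$, exactly $\lfloor k\eta/a\rfloor<k$ grid points satisfy $ua\le\eta$. So
$\beta(\gamma)\ge\eta/a-1/k$, and
\begin{align*}
b\,\beta(\gamma)-b\,(\theta+1-\gamma)
&\ \ge\ \frac{b\eta}{a}-\frac bk-\Bigl(\eta+b-\Bigl(1+\frac1k\Bigr)a\Bigr)\\
&\ =\ (a-b)\Bigl(1+\frac1k-\frac\eta a\Bigr)\ \ge\ 0 .
\end{align*}

For $k=\infty$, the two estimates $\beta(\gamma)\ge\alpha-\gamma$ and
$\beta(\gamma)\ge\eta/a-1/k$ hold with equality, and the rest is unchanged. This
proves the claim and the theorem.
\end{proof}

\subsection{Nearly Matching Lower Bound}

Each deterministic mechanism can secure a pair of items at only one way of splitting
the budget between them. A lottery over $k$ mechanisms must therefore miss one of
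$k+1$ disjoint ranges of splits.

\begin{theorem}\label{thm:lower}
For every integer $k\ge1$, no $k$-point mechanism has ratio below $2+\frac1{k+1}$
against $\fopt$. This holds for three items with additive values $1,1,1$ and no
constraint.
\end{theorem}

\begin{proof}
Fix $0<\ell<1/(k+1)$. Choose pairwise disjoint closed intervals
$[a_j,b_j]\subset(0,1)$ of length $\ell$, for $j=0,\dots,k$, listed from left to
right. Profile $j$ has costs $(a_j,\ 1-b_j,\ 1)$. The first two items together cost
$1-\ell$, so $\fopt=2+\ell$. All costs are positive, so item $3$ cannot be bought
together with another item.

Suppose that one deterministic mechanism buys items $1$ and $2$ in both profiles $j$
and $j'$, where $j<j'$. Consider the costs $(a_j,\ 1-b_{j'},\ 1)$. They arise from
profile $j'$ by lowering the bid of item $1$, so item $1$ wins and is paid at least
$a_{j'}$. They also arise from profile $j$ by lowering the bid of item $2$, so item
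$2$ wins and is paid at least $1-b_j$. The payments total at least
$1+a_{j'}-b_j>1$, which violates the budget.

Thus each of the $k$ mechanisms buys two items in at most one of the $k+1$ profiles.
In some profile none of them does, and there $\alg\le1$. The ratio is at least
$2+\ell$, and $\ell$ can be taken arbitrarily close to $1/(k+1)$.
\end{proof}

\section{Conclusion and Open Questions}

Against the fractional optimum, the best ratio of a $k$-point mechanism for an
additive buyer lies between $2+1/(k+1)$ and $2+1/k$. The upper end is exact for $k=1$
by~\cite[Theorem~3]{GJLZ}. We have not closed this gap for $k\ge2$.

The proof of Theorem~\ref{thm:lower} relies on the fractional benchmark. It leaves
open whether a finite lottery, perhaps a single coin, can achieve ratio exactly $2$
against $\opt$.

For XOS valuations, the deterministic ratio against $\opt$ lies between $1+\sqrt2$
and $2.93$, and we do not expect $2.93$ to be optimal. It would be interesting to
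find the right constant, and to match Theorem~\ref{thm:det} with polynomially many
demand queries. We also do not know whether the randomized ratio $2$ extends to all
XOS valuations.

\end{document}
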